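# When Attention Entropy Collapse Causes Training Instability: An Entropy Floor for Transformers on Continuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention entropy collapse often accompanies unstable Transformer training, and Zhai et al. (2023) left open whether it is a cause. We prove that it is a cause for attention heads that select a position according to the input. We assume continuous inputs (mixtures of Lipschitz images of a Gaussian), noisy labels and a trainable position embedding. The head must also influence the output, and we give two explicit conditions for this in networks with dropout or stochastic depth. The depth and the query and key weights are arbitrary.

Suppose that such a head finds its target more often than chance, that its entropy $H$ is small, and that its influence condition fails with probability $O(H)$. Then the second moment of the stochastic gradient is $\Omega(1/H)$. Consequently, SGD with learning rate $\eta$ and batch size $B$ can keep the weights and the population gradient bounded in mean square only if the average entropy is $\Omega(\eta/B)$. This holds for the full nonlinear dynamics, under any intervention on the other weights that preserves these conditions. The order $\eta/B$ is attained in an example. The proof rests on an inequality, with optimal constant, between the entropy and the Fisher information of an arbitrary attention mechanism.

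**Keywords:** Transformers, attention entropy, training stability, sharpness, Gaussian isoperimetry

## 1 Introduction

Transformer training can oscillate or diverge after small changes to the training recipe. Zhai et al. (2023) identified a common symptom: the entropy of the attention maps drops to nearly zero. They bounded the entropy from below through the spectral norm of the query–key product, and introduced σReparam to control that norm. They also provoked instability by lowering the softmax temperature during training. Whether collapse causes instability was the first open problem in their conclusion.

There are good reasons for doubt. The derivative of the softmax tends to zero at a one-hot vector, so collapse seems to predict small gradients. Some heads have almost no entropy in models that train well (Qi et al., 2025). Later layers could also undo whatever a collapsed head does. This leaves two questions: 1) Which collapsed heads make training unstable? 2) How low can their entropy be in a stable run?

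We answer them by considering the whole input distribution. A head that attends to different positions on different inputs has to switch between them somewhere. Isoperimetry says that the switching boundary is large, and low entropy says that the switch occurs on a set of small probability. The derivative on that set must then be very large. This argument does not depend on how the attention weights are computed.

Our results are as follows.

1. **Entropy and sensitivity.** On Gaussian inputs, any attention mechanism that uses $T$ positions equally on average has Fisher information at least $m(T)^2(1-H/\log T)^2/H$, where $m(T)^2\sim2\log T$. A stronger form, with the quadratic entropy in the denominator, has the optimal constant for every $T$ (Theorem 3.1).

2. **Gradient spikes and sharpness.** Under the assumptions in the abstract, a set of examples of probability $O(H)$ contributes $\Omega(1/H)$ to the second moment of the gradient. If the inputs carry additive Gaussian noise and the loss has bounded moments, the root-mean-square sharpness on $B$ examples is at least $H^{-3/2+o(1)}/\sqrt B$ (Theorem 3.2).

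3. **An entropy floor.** Under the assumptions in the abstract, pushing the entropy far below $\eta/B$ has one of three outcomes for SGD. The weights move far, the population gradient becomes large, or the accuracy of the head falls to chance. An almost sure version also covers an adaptive optimizer with long memory, for which our floor has order $\eta^2/B$ (Theorem 3.4).

4. **Tightness.** A two-token model trains stably and accurately with SGD at entropy $O(\eta/B)$ (Proposition 4.2).

## 2 Related Works

Several works explain how collapse arises. Bao et al. (2024) relate it to the query–key spectrum, and Giorlandino and Goldt (2025) locate a collapse transition at random initialization. Varre et al. (2026) show that gradient flow favors low-entropy softmax outputs. Qi et al. (2025) distinguish benign from malignant collapse, and give spectral conditions under which attention becomes sparse and low-rank. We study the consequences of collapse, however it arose.

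The sensitivity of attention has been studied through Lipschitz constants (Kim et al., 2021; Castin et al., 2024) and through the Hessian of a single layer (Ormaniec et al., 2025). Emadi (2026) computes an exact norm of the softmax Jacobian, which vanishes at one-hot rows. That paper also notes that residual connections alone give no lower bound on gradients. Su and Liu (2026) control attention away from ties. Cao et al. (2026) bound the query–key gradient from below in a one-layer model with a piecewise linear approximation of the softmax. We know of no earlier result that derives instability of a deep network from the attention entropy itself, with arbitrary query and key weights.

Our tools come from several sources:

- The main external result is the Gaussian multi-bubble theorem of Milman and Neeman (2022). Their earlier preprint (2018, Section 9.2) announces a functional version for three cells, in the spirit of Bobkov (1997).
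- We pass from sets to functions by exponential-clock rounding, as used by Buchbinder et al. (2013) and Li and El Gamal (2018). Bounding a perimeter by a gradient energy and a potential energy goes back to Modica and Mortola (1977).
- Bubeck and Sellke (2021) use isoperimetry to prove lower bounds on sensitivity that do not depend on the architecture. Growth of gradient variance at low temperature is known for Gumbel-softmax estimators (Shekhovtsov, 2021).
- Ma and Ying (2021) connect input sensitivity to the linear stability of SGD. Our dynamical argument is a version of the fluctuation–dissipation identity of Yaida (2019) that does not require stationarity.

## 3 Method

### 3.1 Attention Entropy and Sensitivity

Let $p=(p_1,\dots,p_T)$, with $T\ge2$, be one row of an attention matrix. For now, regard it as a function of a standard Gaussian vector $\xi\in\mathbb R^n$. Its mean entropy, quadratic entropy and Fisher information are

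$$
H=-\mathbb E\sum_jp_j\log p_j,\qquad G(p)=\mathbb E\Big[1-\sum_jp_j^2\Big],\qquad \mathcal I(p)=\mathbb E\sum_{j:\,p_j>0}\frac{|\nabla p_j|^2}{p_j}.
$$

Since $1-p_j\le-\log p_j$, we have $G(p)\le H$.

Let $\Phi$ be the standard normal distribution function. For $t\ge1$, let $m(t)$ be the mean of the law with distribution function $\Phi^t$. Put $m(t)=0$ for $t<1$. Thus $m(T)$ is the expected maximum of $T$ independent standard normals, and $m(T)^2\sim2\log T$.

**Theorem 3.1 (Entropy–sensitivity inequality).** *Let $p$ be a locally Lipschitz map from $\mathbb R^n$ to the probability simplex with $\mathcal I(p)<\infty$, and let $\bar p=\mathbb Ep$. Then*

$$
\sqrt{\mathcal I(p)\,G(p)}\ \ge\ S(p):=\mathbb E\sum_{j:\,\bar p_j>0}p_j\,m(p_j/\bar p_j).\tag{1}
$$

*If $\bar p$ is uniform, then*

$$
\mathcal I(p)\,G(p)\ \ge\ m(T)^2\Big(1-\frac H{\log T}\Big)^2.\tag{2}
$$

*The constant is optimal for every $T$. The map $p=\operatorname{softmax}(\beta\xi)$ on $\mathbb R^T$ satisfies $\mathcal I(p)G(p)\le m(T)^2$ for all $\beta>0$, and its entropy tends to zero as $\beta\to\infty$.*

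For comparison, the logarithmic Sobolev inequality (Gross, 1975) gives $\mathcal I(p)\ge2(\log T-H)$ when $\bar p$ is uniform. That bound stays finite under collapse, whereas (2) forces $\mathcal I(p)$ to diverge. All proofs are in the appendices.

### 3.2 Gradient Noise and Sharpness

We now place the attention row inside a network. The following assumptions on the data, network and loss hold for the rest of the paper. Matrix norms are Frobenius norms unless stated otherwise.

**Data.** An example has a label $y$ and an embedded input $x=\Psi_z(\xi)\in\mathbb R^{T\times d}$. Here $z$ is an arbitrary latent variable, $\xi$ is a standard Gaussian vector independent of $z$, and each $\Psi_z$ is $s$-Lipschitz. This includes Gaussian mixtures, Lipschitz generative models, and any dataset whose embeddings are perturbed by Gaussian noise.

**Network and loss.** The output $f$ is a function of $x+P$, where $P$ is a trainable position embedding. It may also depend on dropout masks, which are independent of the example. The loss is $\ell=\ell_0(f,y)+\frac\mu2|P|^2$ with $\mu\ge0$. The loss and all intermediate quantities are $C^2$ in $x$. They and their first two derivatives have finite moments of all orders. No bound on these derivatives enters our constants.

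Labels are noisy, in the sense that

$$
\operatorname{Cov}(\nabla_f\ell_0\mid x,\text{masks})\succeq\lambda I\qquad\text{for some }\lambda>0.\tag{3}
$$

For the loss $\frac12|f-y|^2$, this is a lower bound on the conditional covariance of $y$. For cross-entropy on centered logits, it holds if every class has conditional probability at least $\lambda$.

**Accuracy of a head.** Fix one attention row $p$ in any head of any layer. Let $H$ be its mean entropy and let $\hat\jmath=\arg\max_jp_j$, with ties broken by a fixed rule. A *target* is any position $j^*\in\{1,\dots,T\}$ attached to the example. We describe it by an accuracy $a$ and a chance level $1/K$, where

$$
a=\Pr(\hat\jmath=j^*),\qquad \mathbb E\max_j\Pr(j^*=j\mid z)\le\frac1K.
$$

Define $\Lambda(u)=u\,m(Ku)$ for $u>0$, and $\Lambda(u)=0$ otherwise. Then $\Lambda(u)\ge\frac12(u-1/K)$, and $\Lambda(u)^2\sim2u^2\log K$ as $K\to\infty$ with $u>0$ fixed.

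**Influence of a head.** A head whose values are all zero cannot affect the output, so some condition is needed. We assume either (A) or (B) below, with parameters $0<\nu\le D$, $\varepsilon\ge0$ and $0<\delta<1$. Each condition defines a constant $\rho$.

**(A) Residual network with distinct values.** The network is

$$
X_0=x+P,\qquad X_k=X_{k-1}+M_k\odot F_k(X_{k-1}),\qquad f=X_N.
$$

- The branches $F_k$ are arbitrary smooth maps and may contain normalization. The masks $M_k$ are independent across $k$. Each entry is $0$ with probability $\delta$ and $1/(1-\delta)$ otherwise. Entries of one mask may be dependent, so both dropout and stochastic depth are covered.
- The row belongs to $F_l$ and outputs $o=\sum_jp_jv_j$. Each value $v_j$ is a $b$-Lipschitz function of $X_{l-1}$. The branch concatenates its heads and multiplies by a matrix $W_O$ with $|wW_O|\ge\omega|w|$ for all $w$, where $\omega>0$.
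- With probability at least $1-\varepsilon$, we have $\nu\le|v_j-v_{\hat\jmath}|\le D$ for all $j\ne\hat\jmath$.

In this case put $\rho=\delta^{N-l+1}/(b+1/\omega)^2$. The last requirement excludes rank collapse of the values, a separate failure mode (Dong et al., 2021).

**(B) Any architecture with attention dropout.** The entries of the attention matrices are dropped independently with probability $\delta$. Let $\Delta_j$ be the mean of $f$ when entry $j$ of the row is kept, minus its mean when that entry is dropped. Both means are conditional on $x$ and on the masks applied before this attention layer. We require that, with probability at least $1-\varepsilon$,

$$
|\Delta_{\hat\jmath}|\ge\nu p_{\hat\jmath}\qquad\text{and}\qquad|\Delta_j|\le Dp_j\quad\text{for all }j\ne\hat\jmath.
$$

In this case put $\rho=\delta(1-\delta)$. The condition says that removing the attended token changes the output, while removing a barely attended token changes it little. It can be checked with forward passes alone. It allows post-LN blocks and pooled outputs, and $\rho$ does not depend on the depth.

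In either case, let $\alpha>0$ be any number satisfying the first relation below, and set

$$
\alpha\ge\varepsilon+\frac{4D}{\nu}H,\qquad \kappa=\frac{\lambda\rho\nu^2}{8\pi^2s^2},\qquad \mathcal V(a,\alpha)=\frac{\kappa\,\Lambda(a-\alpha)^2}{\alpha}.\tag{4}
$$

If the constants are fixed, $\varepsilon=O(H)$ and $a>1/K$ is fixed, then we can take $\alpha$ of order $H$. In that regime $\mathcal V$ has order $1/H$ as $H\to0$.

**Theorem 3.2 (Collapse forces gradient spikes and sharpness).** *Assume (A) or (B).*

*(i) There is an event $\mathcal E$ with $\Pr(\mathcal E)\le\alpha$ such that*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,|\nabla_P\ell|^2\big]\ \ge\ \mathcal V(a,\alpha).
$$

*(ii) Suppose also that $x=\bar x+s_0\xi'$, where $s_0>0$ and $\xi'$ is a standard Gaussian matrix independent of $(\bar x,y)$. Let $\mathcal S_B$ be the operator norm of the Hessian in $P$ of the average of $\ell_0$ over $B$ independent examples with independent masks. Then for every $2\le q<\infty$,*

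$$
\big(\mathbb E\,\mathcal S_B^2\big)^{1/2}\ \ge\ \frac1{6\sqrt{BTd}}\left(\frac{\kappa\,\Lambda(a-\alpha)^2}{\|\ell_0\|_{L^q}\;\alpha^{3/2-1/q}}-\frac{\|\ell_0\|_{L^q}}{s_0^2}\right).
$$

*(iii) If several rows satisfy (B), in any heads and layers, then $\mathbb E|\nabla_P\ell|^2$ is at least the sum of their bounds $\mathcal V$.*

The Hessian in $P$ is a principal block of the full Hessian. Part (ii) therefore bounds from below the sample sharpness that Zhai et al. (2023) measure. The weights need not be near a minimum.

**The masks only prevent cancellation.** Without masks, a later branch could subtract the contribution of the head. This requires a particular value of the gain of that branch.

**Proposition 3.3 (Networks without dropout).** *In (A), replace the masks $M_k$ by nonzero scalar gains $\gamma_k$. For each $k\ge l$ there is a number $\gamma_k^*$, which does not depend on $\gamma_k,\dots,\gamma_N$, with the following property. If $|\gamma_k-\gamma_k^*|\ge c|\gamma_k|$ for some $c>0$ and all $k\ge l$, then parts (i) and (ii) of Theorem 3.2 hold with $\delta=c^2/(1+c)^2$ and with $\omega$ replaced by $|\gamma_l|\omega$.*

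**Benign collapse.** If $\hat\jmath$ is determined by $z$, no target is found more often than chance, and the bounds vanish. This exception is necessary: a row with constant logits can have arbitrarily small entropy and has zero derivative. It agrees with the observation of Qi et al. (2025) that nearly diagonal attention is harmless.

### 3.3 Training Dynamics

Let $\theta_t$ collect all weights and the inverse temperature at step $t$. Let $g_t$ be the average of $\nabla_P\ell$ over $B$ fresh examples with fresh masks. Let $h_t$ be its conditional mean given the past, that is, the population gradient. The position embedding is updated coordinatewise by $P_{t+1}=P_t-\eta g_t/\Pi_t$, where

$$
\Pi_t=1\quad\text{(SGD)},\qquad\text{or}\qquad \Pi_t=\Big(\epsilon_0^2+\frac1t\sum_{k\le t}g_k^2\Big)^{1/2},\quad\epsilon_0>0\quad\text{(adaptive)}.
$$

The second rule is a form of Adam with no momentum and a uniform average of squared gradients.

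*All other weights and the temperature may follow any rule that depends on the past.* They may be trained, frozen, or set by an experimenter. This freedom is what gives the next theorem its causal meaning.

**Theorem 3.4 (Entropy floor).** *Suppose that at every step $k$ the hypotheses of Theorem 3.2(i) or Proposition 3.3 hold with the same $\kappa$ and $K$, and with values $a_k$ and $\alpha_k$.*

*(i) For SGD from a fixed $P_1$ and any $t\ge1$, put*

$$
R^2=\max_{k\le t+1}\mathbb E|P_k-P_1|^2,\qquad \Gamma^2=\frac1t\sum_{k\le t}\mathbb E|h_k|^2.
$$

*Let $\bar a$ and $\bar\alpha$ be the averages of $\mathbb Ea_k$ and $\mathbb E\alpha_k$ over $k\le t$. If these quantities are finite, then*

$$
2R\Gamma+\frac{R^2}{\eta t}\ \ge\ \frac\eta B\,\mathcal V(\bar a,\bar\alpha).\tag{5}
$$

*In particular,*

$$
\bar a\ \le\ \frac1K+\bar\alpha+2\sqrt{\frac{B\bar\alpha}{\kappa\eta}\Big(2R\Gamma+\frac{R^2}{\eta t}\Big)}.\tag{6}
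$$

*(ii) Suppose also that $\mathbb E|\nabla_P\ell|^4$ is bounded by a polynomial in $|\theta|$. Call a run non-divergent if $\sup_t\frac1t\sum_{k\le t}|\theta_k|^r<\infty$ for every $r\ge1$. Let $\bar P_t,\bar a_t,\bar\alpha_t$ be averages over the first $t$ steps of the run, and put*

$$
R_t^2=\frac1t\sum_{k\le t}|P_k-\bar P_t|^2,\qquad \Gamma_t^2=\frac1t\sum_{k\le t}|h_k|^2,\qquad V=\limsup_{t\to\infty}\frac{\mathcal V(\bar a_t,\bar\alpha_t)}B.
$$

*Almost surely on non-divergent runs, $V$ is finite and*

$$
\limsup_{t\to\infty}\,2R_t\Gamma_t\ \ge\ \begin{cases}\eta V&\text{for SGD},\\[2pt] \eta V/\sqrt{V+\epsilon_0^2}&\text{for the adaptive rule}.\end{cases}\tag{7}
$$

**What collapse does to a run.** Take $\varepsilon=O(H)$ and $t\ge1/\eta$. By (6), a run with $R,\Gamma=O(1)$ and average entropy much smaller than $\min(1,\eta/B)$ has accuracy at most slightly above chance. If the head stays accurate, (7) says that the run diverges or that it keeps oscillating. In the latter case the product of the amplitude and the population gradient is $\Omega(\eta/(BH))$ for SGD. For the adaptive rule it is $\Omega(\eta/\sqrt{BH})$ once $V\ge\epsilon_0^2$.

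With the input noise of Theorem 3.2(ii), Gaussian integration by parts gives $\nabla_P\mathbb E\ell_0=\mathbb E[\ell_0\xi']/s_0$. Hence $|h_k|\le\|\ell_0\|_{L^2}/s_0+\mu|P_k|$. A large population gradient then means a large loss or large weights.

**Consequence for stabilization methods.** The gradient in $P$ depends on the function that the network computes, and not on how its matrices are parameterized. A reparameterization therefore cannot lower the floor at given effective weights. This supports the strategy behind σReparam, which is to keep the entropy from falling in the first place.

## 4 Temperature Interventions

### 4.1 Lowering the Temperature

Zhai et al. (2023) divide the attention logits by a temperature $\tau$ and lower it abruptly. For a first attention layer with linear values, input noise supplies the separation required in (A).

**Corollary 4.1.** *Consider the network in (A), with $l=1$ and $v_j=(X_0)_jW_V$, where $W_V$ has rank $n_v\ge4$. No separation of the values is assumed. Let $x=z+s\xi$, with $z$ bounded and $\xi$ independent of $(z,y)$. Let $p$ be a softmax at temperature $\tau$. Suppose that its largest logit is almost surely unique, and that the position of this logit is not almost surely a function of $z$.*

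*Fix the weights and let $\tau\to0$, in this head or in all heads. Assume that $\lambda$ stays fixed and that every moment of $\ell_0$ stays bounded. Then $H\to0$ and*

$$
\mathbb E|\nabla_P\ell|^2\ge H^{-1+3/n_v+o(1)},\qquad \big(\mathbb E\,\mathcal S_B^2\big)^{1/2}\ge B^{-1/2}H^{-3/2+7/(2n_v)+o(1)}.
$$

Thus the intervention takes the root-mean-square sharpness past any fixed threshold. The moment condition holds for standard blocks with cross-entropy, because attention outputs are convex combinations of values at every temperature.

### 4.2 Stable Training at the Floor

**Proposition 4.2 (The order $\eta/B$ is attained).** *There are constants $\eta_0,C>0$ and a two-token model satisfying (A), with $K=2$, $\varepsilon=0$, $\nu=D=1$ and a fixed $\kappa>0$, for which the following holds. For every $0<\eta\le\eta_0$ and $B\ge1$, run SGD on $P$ from $P_1=0$ at temperature $\tau=\eta/B$. Then, at all times $t$,*

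$$
H_t\le C\eta/B,\qquad \mathbb Ea_t\ge0.9,\qquad \mathbb E|P_t|^2\le1,\qquad \mathbb E|h_t|^2\le C.
$$

## 5 Conclusion

Under the conditions of Section 3.2, a head cannot combine vanishing entropy, accuracy above chance and stable SGD at a fixed learning rate and batch size. The obstruction comes from the geometry of the inputs, and the resulting floor $\eta/B$ has the correct order.

The results have limitations. They need continuous inputs, since discrete tokens without noise can avoid all ties. They concern moments and long-run averages, and a short run may never sample the rare event that carries the large gradients. The constant in (A) decays exponentially with the number of later sublayers, while (B) avoids this at the price of an assumption on ablations. We do not treat gradient clipping or Adam with a fixed averaging window, either of which can suppress rare spikes. Finally, we do not claim that every instability is caused by collapse.

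## Appendix A. Proof of Theorem 3.1

**Lemma A.1.**

*(a) The function $\psi(v)=m(1/v)$ is convex and nonincreasing on $(0,\infty)$. Hence $(u,v)\mapsto u\,m(u/v)$ is jointly convex for $u\ge0$ and $v>0$, nondecreasing in $u$ and nonincreasing in $v$.*

*(b) The function $u\mapsto m(e^u)$ is concave on $[0,\infty)$.*

*(c) For $t\ge1$, we have $m(t)\ge\frac12(1-1/t)$.*

*Proof.* Let $Z$ be a standard exponential variable. Then $\Phi^{-1}(e^{-Z/t})$ has distribution function $\Phi^t$.

(a) The map $w\mapsto\Phi^{-1}(e^{-w})$ is the inverse of the convex decreasing function $-\log\Phi$. It is therefore convex and decreasing. Now use $\psi(v)=\max\{0,\mathbb E\Phi^{-1}(e^{-vZ})\}$. The function $u\,m(u/v)=u\,\psi(v/u)$ is the perspective of $\psi$, so it is convex.

(b) The ratio $\Phi(x)/\Phi'(x)=\int_0^\infty e^{xw-w^2/2}\,dw$ is log-convex. Thus $\Phi'/\Phi$ is log-concave, and so is its tail integral $-\log\Phi$. It follows that $-\log(-\log\Phi)$ is convex and increasing. Its inverse $\chi$ is concave, and $m(e^u)=\mathbb E\chi(u-\log Z)$.

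(c) Since $\Phi'\le(2\pi)^{-1/2}$,

$$
m(t)=\int_{\mathbb R}(\Phi-\Phi^t)\ \ge\ \sqrt{2\pi}\int_0^1(u-u^t)\,du=\frac{\sqrt{2\pi}\,(t-1)}{2(t+1)}\ \ge\ \frac{t-1}{2t}.\qquad\square
$$

Let $\mathcal A$ denote $(n-1)$-dimensional Hausdorff measure weighted by the Gaussian density. The perimeter $\operatorname{Per}(\Omega)$ of a finite Borel partition $\Omega$ of $\mathbb R^n$ is half the sum of the Gaussian perimeters of its cells. The Gaussian perimeter of a cell is at most the $\mathcal A$-measure of its topological boundary (Evans and Gariepy, 1992, Chapter 5).

We use the following published result.

**Gaussian multi-bubble theorem** (Milman and Neeman, 2022). *Let $2\le q\le n+1$, and let $v\in\mathbb R^q$ be a probability vector with positive entries. There is $w\in\mathbb R^q$ such that the cells*

$$
C_j=\{g\in\mathbb R^q:\ g_j+w_j>g_k+w_k\text{ for all }k\ne j\}
$$

*have Gaussian measures $v_j$. Every partition of $\mathbb R^n$ into cells with these measures has perimeter at least $\operatorname{Per}(C)$.*

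**Lemma A.2.** *A finite Borel partition of $\mathbb R^n$ with cell measures $v_j$ satisfies $\sqrt2\operatorname{Per}(\Omega)\ge\sum_{j:v_j>0}v_j\psi(v_j)$.*

*Proof.* Discard the null cells, and add unused coordinates so that $q\le n+1$. If only one cell remains, the right side is zero. Otherwise let $g$ be standard Gaussian in $\mathbb R^q$, and let $J_0$ be the index of the cell $C_j$ containing $g$.

On the interface with $C_k$, the outer normal of $C_j$ is $(e_k-e_j)/\sqrt2$. By the divergence theorem, $\mathbb E[g_j\mathbf 1_{C_j}]$ equals the Gaussian perimeter of $C_j$ divided by $\sqrt2$. Summing over $j$ gives $\mathbb Eg_{J_0}=\sqrt2\operatorname{Per}(C)$.

Let $J$ be any other random index with law $v$. Then $g_J+w_J\le g_{J_0}+w_{J_0}$ and $\mathbb Ew_J=\mathbb Ew_{J_0}$. Hence $\mathbb Eg_J\le\mathbb Eg_{J_0}$.

Choose $J$ to minimize $-\log\Phi(g_j)/v_j$. These variables are independent exponentials with rates $v_j$. So $J$ has law $v$, and their minimum is a standard exponential independent of $J$. Given $J=j$, the variable $g_j$ therefore has distribution function $\Phi^{1/v_j}$. Thus $\mathbb Eg_J=\sum_jv_j\psi(v_j)$, and the multi-bubble theorem completes the proof. $\square$

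**Proof of Theorem 3.1.** Suppose first that every $p_j$ is strictly positive.

*Step 1: rounding.* Let $Y_1,\dots,Y_T$ be independent Gumbel variables, independent of $\xi$, with density $\varrho(u)=e^{-u}\exp(-e^{-u})$. Let $J(\xi,Y)$ be the first index maximizing $\log p_j(\xi)+Y_j$. Given $\xi$, this index has law $p(\xi)$. Given $Y$, it defines a partition $\Omega^Y$ of $\mathbb R^n$. The cell measures $v_j^Y$ satisfy $\mathbb E_Yv_j^Y=\bar p_j$.

*Step 2: the perimeter from above.* Let $\Sigma_{jk}^Y$ be the set where both $j$ and $k$ attain the maximum. The boundary of cell $j$ lies in $\bigcup_{k\ne j}\Sigma_{jk}^Y$. Therefore $\operatorname{Per}(\Omega^Y)\le\sum_{j<k}\mathcal A(\Sigma_{jk}^Y)$.

Fix all Gumbel variables except $Y_k$. Let $U$ be the set where $\log p_j+Y_j\ge\log p_i+Y_i$ for all $i\ne j,k$. Then $\Sigma_{jk}^Y$ is the part in $U$ of the level set $\{\log(p_j/p_k)+Y_j=Y_k\}$. The coarea formula gives

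$$
\mathbb E_{Y_k}\mathcal A(\Sigma_{jk}^Y)=\mathbb E_\xi\Big[\big|\nabla\log(p_j/p_k)\big|\;\varrho\big(\log(p_j/p_k)+Y_j\big)\,\mathbf 1_U\Big].
$$

Average the last two factors over the remaining Gumbel variables. With the substitution $u=\log p_j+Y_j$, the result is

$$
\int_{\mathbb R}p_jp_k\,e^{-2u}\exp\Big(-e^{-u}\sum_ip_i\Big)du=p_jp_k.
$$

Hence $\mathbb E_Y\operatorname{Per}(\Omega^Y)\le\mathbb E\sum_{j<k}p_jp_k|\nabla\log(p_j/p_k)|$. Since $\sum_jp_j=1$ and $\sum_j\nabla p_j=0$,

$$
\sum_{j<k}p_jp_k=\frac12\Big(1-\sum_jp_j^2\Big),\qquad \sum_{j<k}p_jp_k\big|\nabla\log(p_j/p_k)\big|^2=\sum_j\frac{|\nabla p_j|^2}{p_j}.
$$

The Cauchy–Schwarz inequality now gives $\sqrt2\,\mathbb E_Y\operatorname{Per}(\Omega^Y)\le\sqrt{\mathcal I(p)G(p)}$.

*Step 3: the perimeter from below.* Lemma A.2 gives $\sqrt2\,\mathbb E_Y\operatorname{Per}(\Omega^Y)\ge\mathbb E\,\psi(v_J^Y)$. Moreover,

$$
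\mathbb E[v_j^Y\mid\xi,\,J=j]=\frac{\mathbb E_Y[v_j^Y\mathbf 1_{J=j}]}{p_j(\xi)}\le\frac{\bar p_j}{p_j(\xi)}.
$$

Because $\psi$ is convex and nonincreasing, Jensen's inequality gives $\mathbb E\,\psi(v_J^Y)\ge S(p)$. This proves (1) for positive $p$.

*Step 4: zero entries.* For general $p$, apply (1) to $(1-c)p+c/T$ and let $c\downarrow0$. The Fisher information of this map is at most $\mathcal I(p)$, since $\nabla p_j=0$ almost everywhere on $\{p_j=0\}$. Its quadratic entropy tends to $G(p)$. Fatou's lemma applies to the right side of (1).

*Step 5: uniform marginals.* Lemma A.1(b) and $m(1)=0$ give $m(Tp_j)\ge m(T)\log(Tp_j)/\log T$ when $Tp_j\ge1$. The same inequality is trivial when $0<Tp_j<1$. Multiply by $p_j$, sum over $j$ and take expectations. This gives $S(p)\ge m(T)(1-H/\log T)$, which proves (2).

*Step 6: optimality.* Let $p=\operatorname{softmax}(\beta\xi)$. Then $\nabla\log p_j=\beta(e_j-p)$, so $\mathcal I(p)=\beta^2G(p)$. Gaussian integration by parts gives

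$$
\sqrt{\mathcal I(p)G(p)}=\beta G(p)=\mathbb E\sum_j\partial_jp_j=\mathbb E\sum_jp_j\xi_j\le m(T).
$$

The marginals are uniform by symmetry, and $H\to0$ as $\beta\to\infty$ by dominated convergence. $\square$

## Appendix B. Proof of Theorem 3.2 and Proposition 3.3

We recover the attended position from quantities that influence the output, and apply Theorem 3.1 to the recovered position. For a locally Lipschitz function $u$, write

$$
|\nabla u|(x)=\limsup_{x'\to x}\frac{|u(x')-u(x)|}{|x'-x|}.
$$

This is defined at every point, so the following lemma does not require $x$ to have a density.

**Lemma B.1.** *Let $d_1,\dots,d_T$ be locally Lipschitz functions of $x$, which may depend on the masks. Let $\mathrm{gap}$ be the second smallest of them minus the smallest, and let $\mathcal E=\{\mathrm{gap}<\nu/2\}$. Suppose that*

$$
\Pr(\mathcal E)\le\alpha,\qquad \Pr\big(\mathcal E^c\text{ and }d_{j^*}\text{ is the smallest}\big)\ge a-\alpha.
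$$

*Then*

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\max_j|\nabla d_j|^2\Big]\ \ge\ \frac{\nu^2\Lambda(a-\alpha)^2}{8\pi^2s^2\alpha}.
$$

*Proof.* We may assume that the left side is finite. Include the masks in $z$. Since they are independent of the example, this does not change $K$. Define a probability vector on $\{0,1,\dots,T\}$ by

$$
q_j=\sin^2\Big(\frac\pi2\min\Big\{1,\ \frac2\nu\big(\min_{k\ne j}d_k-d_j\big)_+\Big\}\Big)\quad(j\ge1),\qquad q_0=1-\sum_{j\ge1}q_j.
$$

At most one of $q_1,\dots,q_T$ is nonzero. For fixed $z$, the vector $q$ is a locally Lipschitz function of $\xi$.

Where $\mathrm{gap}=0$ or $\mathrm{gap}\ge\nu/2$, the vector $q$ is one-hot, and the integrands of $\mathcal I$ and $G$ vanish almost everywhere. Elsewhere its two nonzero entries are $\sin^2\phi$ and $\cos^2\phi$, with $\phi=\pi\,\mathrm{gap}/\nu$. There the integrand of $\mathcal I$ is $4|\nabla_\xi\phi|^2$, and that of $G$ is at most $1/2$.

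Order statistics are $1$-Lipschitz in the maximum norm, so $|\nabla_\xi\,\mathrm{gap}|\le2s\max_j|\nabla d_j|$. Consequently,

$$
\mathbb E_z\,\mathcal I(q)\le\frac{16\pi^2s^2}{\nu^2}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\max_j|\nabla d_j|^2\Big],\qquad \mathbb E_z\,G(q)\le\frac\alpha2.\tag{8}
$$

Put $\bar q_j=\mathbb E[q_j\mid z]$. The second hypothesis gives $\mathbb Eq_{j^*}\ge a-\alpha$. Also,

$$
\mathbb E\bar q_{j^*}=\mathbb E\sum_{j\ge1}\Pr(j^*=j\mid z)\,\bar q_j\le\frac1K.
$$

Keep only the term $j=j^*$ in $S(q)$, reading it as zero when $\bar q_{j^*}=0$. Lemma A.1(a) and Jensen's inequality give

$$
\mathbb E_zS(q)\ \ge\ \mathbb E\big[q_{j^*}\,m(q_{j^*}/\bar q_{j^*})\big]\ \ge\ \Lambda(a-\alpha).
$$

By Theorem 3.1 and the Cauchy–Schwarz inequality in $z$, we have $\Lambda(a-\alpha)^2\le\mathbb E_z\mathcal I(q)\cdot\mathbb E_zG(q)$. Now insert (8). $\square$

**Proof of Theorem 3.2(i).** Choose the scores

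$$
d_j=|o-v_j|\quad\text{under (A)},\qquad d_j=-|\Delta_j|\quad\text{under (B)}.
$$

Let $\mathcal G$ be the event on which the inequalities involving $\nu$ and $D$ hold and $1-p_{\hat\jmath}\le\nu/(4D)$. The entropy of a row is at least $-\log p_{\hat\jmath}\ge1-p_{\hat\jmath}$. Markov's inequality therefore gives $\Pr(\mathcal G^c)\le\varepsilon+4DH/\nu\le\alpha$.

On $\mathcal G$, the following hold for all $j\ne\hat\jmath$:

- Under (A), $d_{\hat\jmath}\le(1-p_{\hat\jmath})D\le\nu/4$ and $d_j\ge\nu-\nu/4$.
- Under (B), $|\Delta_{\hat\jmath}|\ge3\nu/4$ and $|\Delta_j|\le\nu/4$.

In both cases $d_{\hat\jmath}$ is the smallest score and the gap is at least $\nu/2$. So the hypotheses of Lemma B.1 hold. Its event $\mathcal E$ depends only on $x$ and on the masks applied before the attention layer.

Write $\|Z\|_{\mathcal E}^2=\mathbb E[\mathbf 1_{\mathcal E}|Z|^2]$, and let $\partial$ denote the Jacobian in $x$. We claim that

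$$
\|\partial f\|_{\mathcal E}^2\ \ge\ \rho\,\Big\|\max_j|\nabla d_j|\Big\|_{\mathcal E}^2.\tag{9}
$$

*Case (A).* Put $J_k=\partial X_k$ and $U_k=\partial[F_k(X_{k-1})]$. Then $J_k=J_{k-1}+M_k\odot U_k$, where the mask acts on the output coordinates. For $k\ge l$, the mask $M_k$ is independent of $(\mathbf 1_{\mathcal E},J_{k-1},U_k)$. Its entries have mean $1$ and variance $\delta/(1-\delta)$. Therefore

$$
\|J_k\|_{\mathcal E}^2=\|J_{k-1}+U_k\|_{\mathcal E}^2+\frac\delta{1-\delta}\|U_k\|_{\mathcal E}^2\ \ge\ \delta\max\big\{\|J_{k-1}\|_{\mathcal E}^2,\ \|U_k\|_{\mathcal E}^2\big\}.\tag{10}
$$

The last step uses $|u|^2\le|u+w|^2/\delta+|w|^2/(1-\delta)$.

The assumptions on $W_O$ and on the values give

$$
|\nabla d_j|\le|\partial o|+|\partial v_j|\le|U_l|/\omega+b|J_{l-1}|.
$$

By iterating (10), both $\|U_l\|_{\mathcal E}$ and $\|J_{l-1}\|_{\mathcal E}$ are at most $\delta^{-(N-l+1)/2}\|J_N\|_{\mathcal E}$. Since $\partial f=J_N$, this proves (9).

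*Case (B).* Let $\mathcal U$ be the σ-field generated by $x$ and the earlier masks. Let $\chi_j$ be the indicator that entry $j$ is kept, centered and scaled to unit variance. These variables are orthonormal given $\mathcal U$. Averages over masks are finite sums, so they commute with $\partial$, and

$$
\mathbb E[\chi_j\,\partial f\mid\mathcal U]=\sqrt{\delta(1-\delta)}\;\partial\Delta_j.
$$

Bessel's inequality gives $\mathbb E[|\partial f|^2\mid\mathcal U]\ge\delta(1-\delta)\sum_j|\partial\Delta_j|^2$. Since $\mathcal E\in\mathcal U$ and $|\nabla d_j|\le|\partial\Delta_j|$, this proves (9).

*From the output to the loss.* As $f$ is a function of $x+P$, we have $\nabla_P\ell=(\partial f)^\top\nabla_f\ell_0+\mu P$. A second moment is at least the corresponding variance, so (3) gives

$$
\mathbb E\big[|\nabla_P\ell|^2\mid x,\text{masks}\big]\ge\lambda|\partial f|^2.\tag{11}
$$

Combining (11), (9) and Lemma B.1 proves (i). $\square$

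**Proof of Theorem 3.2(ii).** Regard $u=\ell_0$ as a function of $\xi'$, with $\bar x$, $y$ and the masks fixed. Then $\nabla u=s_0\nabla_P\ell_0$ and $\nabla^2u=s_0^2\nabla_P^2\ell_0$. The norms below average over all the randomness.

Put $r=4q/(q+2)\in[2,4)$, so that $2/r=1/2+1/q$. Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\langle\xi',\nabla u\rangle$ be the Ornstein–Uhlenbeck operator. It satisfies the standard identity $\|\mathcal Lu\|_2^2=\|\nabla^2u\|_2^2+\|\nabla u\|_2^2$.

Integrate by parts against the $C^1$ field $|\nabla u|^{r-2}\nabla u$, which the moment assumptions justify. Hölder's inequality then gives

$$
\begin{aligned}
\mathbb E|\nabla u|^r&\le\mathbb E\Big[|u|\,|\nabla u|^{r-2}\big(|\mathcal Lu|+(r-2)|\nabla^2u|\big)\Big]\\
&\le\|u\|_q\,\|\nabla u\|_r^{r-2}\big(3\|\nabla^2u\|_2+\|\nabla u\|_r\big).
\end{aligned}
$$

Divide by $\|\nabla u\|_r^{r-2}$ and use $2\|u\|_q\|\nabla u\|_r\le\|u\|_q^2+\|\nabla u\|_r^2$. This yields

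$$
\|\nabla u\|_r^2\le6\|u\|_q\|\nabla^2u\|_2+\|u\|_q^2.
$$

On the other hand, part (i) with $\mu=0$ and Hölder's inequality give

$$
s_0^2\,\mathcal V(a,\alpha)\le\|\nabla u\|_{\mathcal E}^2\le\alpha^{1/2-1/q}\,\|\nabla u\|_r^2.
$$

Together these imply

$$
\|\nabla_P^2\ell_0\|_2\ \ge\ \frac16\left(\frac{\mathcal V(a,\alpha)}{\|\ell_0\|_q\,\alpha^{1/2-1/q}}-\frac{\|\ell_0\|_q}{s_0^2}\right).
$$

The average of $B$ independent copies of a random matrix $Z$ has mean squared norm at least $\mathbb E|Z|^2/B$. The operator norm of a $Td\times Td$ matrix is at least its Frobenius norm divided by $\sqrt{Td}$. This proves (ii). $\square$

**Proof of Theorem 3.2(iii).** For each entry $e$ of each of the rows, consider the subspace of $L^2$ consisting of products $\chi_eZ$. Here $Z$ depends only on $x$ and on the masks applied before the layer of $e$.

These subspaces are mutually orthogonal. Indeed, given two distinct entries, take the one in the later layer, or either one if the layers coincide. Its variable $\chi_e$ is centered and independent of all the other factors.

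The projection of $\partial f$ on the subspace of $e$ has squared norm $\delta(1-\delta)\,\mathbb E|\partial\Delta_e|^2$. Sum over $e$, apply Lemma B.1 to each row, and use (11). $\square$

**Proof of Proposition 3.3.** Only (10) needs to be replaced. Now $J_k=J_{k-1}+\gamma_kU_k$. For $k\ge l$, none of $\mathcal E$, $J_{k-1}$ and $U_k$ depends on $\gamma_k,\dots,\gamma_N$. Let $\gamma_k^*$ minimize $\gamma\mapsto\|J_{k-1}+\gamma U_k\|_{\mathcal E}$, with $\gamma_k^*=0$ if $\|U_k\|_{\mathcal E}=0$. By Pythagoras' theorem,

$$
\|J_k\|_{\mathcal E}\ge|\gamma_k-\gamma_k^*|\,\|U_k\|_{\mathcal E}\ge c\,\|\gamma_kU_k\|_{\mathcal E}.
$$

The triangle inequality then gives $\|J_{k-1}\|_{\mathcal E}\le(1+1/c)\|J_k\|_{\mathcal E}$. So the inequality in (10) holds with $\gamma_kU_k$ in place of $U_k$ and with $\delta=c^2/(1+c)^2$. The rest of the proof is unchanged. $\square$

## Appendix C. Proof of Theorem 3.4

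By Lemma A.1(a), the function $\Lambda$ is convex and nonnegative. The function $(u,\alpha)\mapsto u^2/\alpha$ is jointly convex and is nondecreasing in $u\ge0$. Hence $\mathcal V$ is jointly convex.

Write $\mathbb E_k$ for expectation given everything before batch $k$ is drawn. The gradient $g_k$ is an average of $B$ conditionally independent copies of $\nabla_P\ell$. Theorem 3.2(i) therefore gives

$$
\mathbb E_k|g_k|^2\ge\mathcal V(a_k,\alpha_k)/B.\tag{12}
$$

**Part (i).** Since $R$ is finite, each $g_k=(P_k-P_{k+1})/\eta$ with $k\le t$ is square integrable. Expanding the square gives

$$
\mathbb E|P_{k+1}-P_1|^2=\mathbb E|P_k-P_1|^2-2\eta\,\mathbb E\langle P_k-P_1,h_k\rangle+\eta^2\,\mathbb E|g_k|^2.
$$

Sum over $k\le t$ and apply the Cauchy–Schwarz inequality to obtain

$$
\eta^2\sum_{k\le t}\mathbb E|g_k|^2\le R^2+2\eta tR\Gamma.
$$

By (12) and Jensen's inequality, the left side is at least $\eta^2t\,\mathcal V(\bar a,\bar\alpha)/B$. This proves (5). Lemma A.1(c) gives $\Lambda(u)\ge\frac12(u-1/K)$, and (6) follows.

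**Part (ii).** We use the martingale strong law (Hall and Heyde, 1980, Theorem 2.18, after localization). If martingale differences $Z_k$ have finite conditional variances, then $\sum_{k\le t}Z_k=o(t)$ almost surely on the event $\sum_k\mathbb E_k|Z_k|^2/k^2<\infty$.

Apply it to the three sequences

$$
g_k-h_k,\qquad\langle P_k,g_k-h_k\rangle,\qquad|g_k|^2-\mathbb E_k|g_k|^2.
$$

Their conditional variances are bounded by a polynomial in $|\theta_k|$. On a non-divergent run these variances have bounded time averages, so the required series converge by summation by parts. Thus all three partial sums are $o(t)$. We work on such a run from now on.

It follows that $Q_t=\frac1t\sum_{k\le t}|g_k|^2$ is bounded. By (12) and convexity, $Q:=\limsup_tQ_t\ge V$. In particular $V$ is finite. Non-divergence also implies that $\bar P_t$ is bounded and that $\max_{k\le t+1}|P_k|^2=O(\sqrt t)$.

Next we show that $\Pi_k$ is bounded and that $\sum_{k\le t}|\Pi_{k+1}-\Pi_k|=O(\log t)$. This is trivial for SGD. For the adaptive rule, each coordinate $c$ satisfies

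$$
\Pi_{k,c}\le\sqrt{\epsilon_0^2+Q_k},\qquad|\Pi_{k+1,c}-\Pi_{k,c}|\le\frac{|g_{k+1}|^2+Q_k}{2\epsilon_0(k+1)}.\tag{13}
$$

Since $Q_k$ is bounded, summation by parts gives $\sum_{k\le t}|g_k|^2/k=O(\log t)$, and the claim follows.

The update rule gives two identities in each coordinate:

$$
\Pi_k(P_{k+1}-P_k)=-\eta g_k,\qquad\Pi_k(P_{k+1}^2-P_k^2)=-2\eta P_kg_k+\eta^2g_k^2/\Pi_k.
$$

By summation by parts, the sums of their left sides over $k\le t$ are $O(\sqrt t\log t)=o(t)$. The first identity therefore gives $\sum_{k\le t}g_k=o(t)$, and hence $\sum_{k\le t}h_k=o(t)$. The second gives

$$
\begin{aligned}
\eta\sum_{k\le t}\sum_c\frac{g_{k,c}^2}{\Pi_{k,c}}&=2\sum_{k\le t}\langle P_k,g_k\rangle+o(t)\\
&=2\sum_{k\le t}\langle P_k-\bar P_t,h_k\rangle+o(t)\ \le\ 2tR_t\Gamma_t+o(t).
\end{aligned}
$$

Divide by $t$ and take the upper limit. For SGD the left side gives $\eta Q$. For the adaptive rule, (13) shows that it gives at least $\eta Q/\sqrt{Q+\epsilon_0^2}$. Both expressions increase with $Q$, and $Q\ge V$. This proves (7). $\square$

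## Appendix D. Proof of Corollary 4.1 and Proposition 4.2

**Proof of Corollary 4.1.** In the first sublayer, neither $\hat\jmath$ nor the values depend on $\tau$ or on any mask. Take $j^*=\hat\jmath$. Then $a=1$, and we can fix $K>1$ because $\hat\jmath$ is not a function of $z$. Uniqueness of the largest logit and dominated convergence give $H\to0$.

Given $z$, each difference $v_j-v_k$ is Gaussian, with bounded mean and a fixed covariance of rank $n_v$. A union bound shows that the separation condition in (A) holds with

$$
\varepsilon\le C\nu^{n_v}+Ce^{-D^2/C},
$$

where $C$ does not depend on $\tau$. Choose $\nu=H^{1/n_v}$ and $D=\sqrt{C\log(1/H)}$. Then $\varepsilon=O(H)$, and we may take $\alpha=H^{1-1/n_v+o(1)}$. The constant $\kappa$ is a fixed multiple of $H^{2/n_v}$, and $\Lambda(1-\alpha)\to m(K)>0$.

Theorem 3.2(i) gives the first bound. Theorem 3.2(ii), applied with arbitrarily large fixed $q$, gives the second. $\square$

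**Proof of Proposition 4.2.** Take $T=2$, $d=1$, $N=1$ and $x=\xi\in\mathbb R^2$, with no latent variable. The target is $j^*=\arg\max_j\xi_j$, so $K=2$.

Both attention rows equal $p=\operatorname{softmax}(\beta X_0)$, where $\beta=B/\eta$. The values are the constants $v_1=0$ and $v_2=1$, and $W_O=1$. The branch has stochastic depth with $\delta=1/2$.

Let $\ell_0$ be the sum of the logistic losses of the two outputs. The two binary labels are conditionally independent given $x$, with probabilities in $[1/4,3/4]$. Then (3) and (A) hold with $\lambda=3/16$, $b=\varepsilon=0$ and $\omega=\nu=D=1$.

Below, $C$ denotes absolute constants, and we assume $\eta\le1$, so that $\beta\ge1$. The difference of the two coordinates of $X_0$ has density at most $1/(2\sqrt\pi)$, whatever $P$ is. Rescaling this variable by $\beta$ gives, uniformly in $P$,

$$
H\le C/\beta,\qquad\mathbb E[\beta p_1p_2]\le C,\qquad\mathbb E[(\beta p_1p_2)^2]\le C\beta.
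$$

The first estimate is the claimed entropy bound. Since $|\nabla_P\ell_0|\le C(1+\beta p_1p_2)$, the other two give $|\mathbb E\nabla_P\ell_0|\le C$ and $\mathbb E|\nabla_P\ell_0|^2\le C\beta$.

Suppose that $\eta\mu\le1$. The conditional mean of $P_{t+1}$ is the convex combination

$$
(1-\eta\mu)P_t+\eta\mu\big(-\mathbb E_t\nabla_P\ell_0/\mu\big),
$$

and its conditional variance is at most $C\eta^2\beta/B=C\eta$. Therefore

$$
\mathbb E|P_{t+1}|^2\le(1-\eta\mu)\,\mathbb E|P_t|^2+C\eta/\mu+C\eta.
$$

Starting from $P_1=0$, induction gives $\mathbb E|P_t|^2\le C/\mu^2+C/\mu$. Fix $\mu\ge1$ so large that this is at most $0.01$, and put $\eta_0=1/\mu$. Then $\mathbb E|h_t|^2$ is bounded by an absolute constant.

Finally, $\hat\jmath\ne j^*$ requires $|\xi_1-\xi_2|\le\sqrt2\,|P_t|$. Given $P_t$, this event has probability at most $|P_t|$. Hence $\mathbb Ea_t\ge1-\mathbb E|P_t|\ge0.9$. $\square$
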